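\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathsf{[K]}}
\newcommand{\B}{\mathsf{[B]}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\ms}{\mathsf{ms}}
\newcommand{\NEE}{\textup{2NEXPTIME}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Knowledge-wh and Decidability:\\ A Dichotomy for One-Variable Bundles on Serial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

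\begin{document}
\maketitle

\begin{abstract}
A bundled operator packs a first-order modal formula into one connective. The competing accounts of knowledge-wh give rise to many such operators, but decidability has been settled for only a few. We consider all bundles defined by identity-free sentences in one variable, over serial constant-domain models, and introduce a decidable property of bundles called \emph{stability}. Every finite set of stable bundles gives a logic with the finite model property and satisfiability in \NEE, even with identity and predicates of all arities. This bound is attained. In the presence of identity, every unstable bundle gives an undecidable logic together with the mention-some operator $\exists x\Box$. It does so on its own if it is a Boolean combination of sentences $\exists x\alpha$ with $\alpha$ quantifier-free. Hence mention-some logic with identity has a largest decidable extension by one-variable bundles. As an application, when knowledge and belief are two serial modalities, plain mention-some knowledge is the only decidable one among seven accounts of knowledge-wh.
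\end{abstract}

\section{Introduction}
What does it take to know who, where or how? One answer is \emph{mention-some} (MS) knowledge: the agent knows, of some object, that it answers the question \cite{Wang}. This answer has rivals. Perhaps a true belief is enough, or perhaps the agent must also be free of false beliefs about the question, a condition called \emph{false belief sensitivity} (FS) \cite{George}. Yang \cite{Yang} axiomatizes the four resulting accounts, and lists three exhaustive accounts as further targets:
\begin{center}
\begin{tabular}{ll}
MS-knowledge & $\exists x\K\phi$\\
MS-knowledge with FS & $\exists x\K\phi\wedge\forall x(\B\phi\to\phi)$\\
MS-true belief & $\exists x(\B\phi\wedge\phi)$\\
MS-true belief with FS & $\exists x(\B\phi\wedge\phi)\wedge\forall x(\B\phi\to\phi)$\\
weakly exhaustive & $\forall x(\phi\to\K\phi)$\\
intermediately exhaustive & $\forall x(\phi\to\K\phi)\wedge\forall x(\B\phi\to\phi)$\\
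strongly exhaustive & $\forall x(\K\phi\vee\K\neg\phi)$
\end{tabular}
\end{center}
Each of these can be made into a primitive connective, a \emph{bundled operator}. Yang points out that the completeness method of \cite{Yang} applies to every operator of the form $\exists x\alpha\wedge\forall x\beta$, where $\alpha$ and $\beta$ are propositional modal formulas.

Much of the original interest in bundles, however, came from decidability. First-order modal logic is undecidable under very severe restrictions, yet the logic of $\exists x\Box$ over arbitrary frames is decidable with no restriction on variables or predicates. So one wants to know which bundles give decidable logics, and why. To our knowledge, the earlier answers concern short lists of bundles, each consisting of quantifiers next to a single modality.\footnote{Wang \cite{Wang} shows that the logic of $\exists x\Box$ is decidable over increasing domains and undecidable over $S5$. Padmanabha, Ramanujam and Wang \cite{PRW} show that, over constant domains and without identity, $\exists x\Box$ is decidable and $\forall x\Box$ is not. Combinations of the four bundles $\exists\Box$, $\forall\Box$, $\Box\exists$, $\Box\forall$ are studied in \cite{Liu,LPRW,JP}. Ding and Yang \cite{DY} treat arbitrary \emph{propositional} bundles, with regard to expressivity and axiomatization. The monodic fragments \cite{WZ} are a different source of decidability: they allow only one free variable under a modality, a restriction we do not make.}

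We answer the question for an infinite class of bundles, which includes all operators of Yang's form. The criterion is suggested by the following scenario.

\begin{example}
Carol has some opinions about which trains go to the airport. Add a new train to her situation. It is a copy of an old train, except that it differs at one world: either at the actual world, or at one of two worlds which she considers possible and which are otherwise exactly alike.
\end{example}

The addition cannot affect $\exists x\Box\phi$. If the new train goes to the airport in all her possibilities, then so did the old one. But it can affect FS, since she may falsely believe that the new train goes there. It can also destroy exhaustive knowledge.

Roughly, we call a bundle \emph{stable} if additions of this kind never affect it. We work over serial constant-domain models, with identity in the language. We prove that stable bundles are decidable, in any combination. Conversely, an unstable bundle is undecidable together with $\exists x\Box$, and an unstable bundle of Yang's form is undecidable on its own. Stability can be tested by an algorithm. We then use these results to compare the seven accounts.

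\section{First-order serial models}
Fix a finite nonempty set $I$ of modal indices, and countably many predicates of each arity, including arity $0$.

\begin{definition}
A \emph{model} is a tuple $M=(W,D,(R_i)_{i\in I},\rho)$, where $W$ and $D$ are nonempty, each $R_i\subseteq W^2$ is serial, and $\rho$ interprets each $n$-ary predicate at each world by an $n$-ary relation on $D$. It is \emph{finite} if $W$ and $D$ are. A \emph{pointed model} has a distinguished world, its \emph{root}.
\end{definition}

As in \cite{Yang}, the domain is constant. Unlike \cite{Yang}, we assume only that the attitudes are consistent, and impose neither factivity nor introspection. Some such weakening is needed to tell the accounts apart, since on $S4.2$-models all seven are undecidable (Proposition~\ref{s42}).

We use two groups of known results.

\begin{fact}[{see \cite[Chapter 5]{GKWZ} and \cite{Marx}}]\label{onevar}
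For identity-free modal sentences with one variable and predicates of arity at most one, satisfiability is decidable, and every satisfiable sentence has a finite model.\footnote{This is the decidability and product finite model property of $\mathbf K_n\times\mathbf{S5}$, usually stated for arbitrary frames. For serial frames, add a conjunct asserting seriality up to the modal depth of the sentence, and put loops on the dead ends of its model.}
\end{fact}

\begin{fact}[see \cite{BGG}]\label{hardproblems}
Satisfiability of identity-free first-order sentences with one binary predicate is $\Pi^0_1$-complete. So is the problem whether a finite set of Wang tiles can tile $\mathbb N^2$. Given a tile set, a tile for the origin and a number $m$ in unary, it is \NEE-complete to decide whether the square of side $2^{2^m}$ can be tiled.
\end{fact}

\section{Languages and semantics}
\begin{definition}
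A \emph{bundle} is an identity-free first-order modal sentence $\bb$ whose only variable is $x$ and whose predicates are unary \emph{slots} $p_1,\dots,p_k$. Its modal depth is $d(\bb)$. It is \emph{simple} if it has the form $\exists x\alpha$ with $\alpha$ quantifier-free, and \emph{flat} if it is a Boolean combination of simple bundles. We write $\ms_i$ for $\exists x\Box_ip_1x$.
\end{definition}

All operators of Yang's form are flat. A general bundle may nest quantifiers and modalities freely, as in $\Box\exists x(p_1x\wedge\Diamond\forall x\,p_2x)$.

\begin{definition}
For a set $\BB$ of bundles, the formulas of $\LL(\BB)$ are given by
$$\phi::=P(y_1,\dots,y_n)\mid\neg\phi\mid\phi\wedge\phi\mid\Box_i\phi\mid\bb^y(\phi,\dots,\phi),$$
where $\bb\in\BB$ takes one argument for each slot. The language $\LL_\approx(\BB)$ also has the atoms $y\approx z$.

The clauses for atoms, Boolean connectives and $\Box_i$ are the usual ones. We put $M,w,\sigma\vDash\bb^y(\phi_1,\dots,\phi_k)$ iff $\bb$ is true at $w$ when each $p_j$ is interpreted at each world $v$ by
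$$\{a\in D\mid M,v,\sigma[y\mapsto a]\vDash\phi_j\}.$$
\end{definition}

Only the \emph{definition} of an operator is limited to one variable. Formulas may use any number of variables, and may nest the operators without restriction. By substituting the definitions, each formula \emph{unfolds} into an equivalent first-order modal formula with the same variables. So satisfiability is always in $\Pi^0_1$, by the standard translation. We call a language decidable if its satisfiability problem is.

\section{The dichotomy}
First, we make the idea of stability precise. Fix slots $p_1,\dots,p_k$ and let $V=\{0,1\}^k$. The \emph{value} $a(w)\in V$ records which slots are true of the element $a$ at the world $w$.

\begin{definition}
The finite sets $T_h$ of \emph{$h$-types} are
$$T_0=V\times\{\emptyset\},\qquad T_{h+1}=V\times\wp\bigl(I\times\wp(T_h)\times T_h\bigr).$$
The \emph{step} relation on $T_h$ is defined recursively: $(e,X)\leadsto(e',X')$ iff
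\begin{itemize}
\item $X'=X$, or
\item $X'=X\cup\{(i,S,t')\}$, where $(i,S,t)\in X$ and $t\leadsto t'$ for some $t$.
\end{itemize}
In a model, the \emph{type} $\tau_h(w,a)$ and the \emph{profile} $\Sigma_h(w)$ are given by
\begin{align*}
\tau_0(w,a)&=(a(w),\emptyset),\\
\Sigma_h(w)&=\text{the closure of }\{\tau_h(w,a)\mid a\in D\}\text{ under steps},\\
\tau_{h+1}(w,a)&=\bigl(a(w),\ \{(i,\Sigma_h(v),\tau_h(v,a))\mid i\in I,\ wR_iv\}\bigr).
\end{align*}
We call $(i,\Sigma_h(v),\tau_h(v,a))$ the \emph{trace} of the $i$-successor $v$ for $a$.
\end{definition}

A step puts no condition on $e'$. Informally, it changes the values of an element along a single path, while keeping an unchanged copy of each successor it passes through. The profile does not register the addition of such altered elements.

\begin{definition}
A bundle $\bb$ is \emph{stable} if it has the same truth value at any two worlds, of any two models, that have the same profile $\Sigma_{d(\bb)}$.
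\end{definition}

\begin{theorem}\label{main}
Over serial constant-domain models, the following hold.
\begin{itemize}
\item[(i)] If $\BB$ is a finite set of stable bundles, then $\LL_\approx(\BB)$ has the finite model property, and its satisfiability problem is in \NEE.
\item[(ii)] If $\bb$ is unstable, then satisfiability is $\Pi^0_1$-complete for $\LL_\approx(\bb,\ms_i)$, for each $i\in I$. If $\bb$ is also flat, this holds already for $\LL_\approx(\bb)$. If it is simple, this holds already for $\LL(\bb)$.
\item[(iii)] It is decidable whether a given bundle is stable.
\end{itemize}
\end{theorem}

\begin{proof}
We describe the ideas here, and give the full proof in the appendix.

For (i), we make a model symmetric. At each world, the domain is divided into boundedly many blocks, and the successors are closed under permutations within blocks.\footnote{Sets of types, and copies of a successor in which elements exchange roles, are familiar from quasimodel arguments \cite{GKWZ,WZ}. Those arguments rely on having only one free variable under a modality.} This changes the truth values of many subformulas. But the changes can be ordered, possibly transfinitely, so that each is a step for each element. Stable bundles do not notice them. A symmetric model can then be cut down to a finite one.

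For (ii), we find a finite model, with some worlds marked, such that the truth value of $\bb$ changes whenever every marked world receives an altered element. If there were no such model, we could add altered elements to any finite model until all types in its profiles were realized, without affecting $\bb$. Then $\bb$ would be stable. The finite model can be described by a formula. This lets $\bb$ assert that $\forall x\phi$ holds at some marked world, apart from finitely many named elements. One such quantifier, together with $\ms_i$ and identity, forces a grid. If $\bb$ is flat, we get $\forall x\phi$ at all marked worlds, and can interpret first-order logic.
\end{proof}

A language in $\Pi^0_1$ with the finite model property is decidable. Hence:

\begin{corollary}
Let $\BB$ be a finite set of bundles which contains some $\ms_i$ or consists of flat bundles. Then $\LL_\approx(\BB)$ is decidable iff it has the finite model property, iff all members of $\BB$ are stable. For finite sets of simple bundles, the same holds without identity.

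Moreover, the language with identity and all stable bundles is decidable. It includes every decidable language $\LL_\approx(\BB)$ such that $\BB$ contains some $\ms_i$.
\end{corollary}

There is an easy sufficient condition for stability, and the bundles it provides already show that the upper bound is optimal.

\begin{proposition}\label{boxed}
Every Boolean combination of sentences $\exists x\alpha$, where $\alpha$ is quantifier-free, is in negation normal form, and has each atom in the scope of a box, is stable.
\end{proposition}

\begin{proposition}\label{lower}
There is a set $\BB$ of three stable flat bundles such that satisfiability for $\LL_\approx(\BB)$ is \NEE-complete.
\end{proposition}

\begin{remark}
Stability of $\exists x\alpha$ does not require $\alpha$ to be equivalent to a formula as in Proposition~\ref{boxed}. Take one modality and three values, called $1,2,3$. For each successor $v$, consider the set of values of $x$ at the successors of $v$. Let $\alpha$ say that the sets occurring are exactly $\{1\}$ and $\{1,2,3\}$. A step can only add a set that exceeds an old one by one value. So steps preserve $\neg\alpha$, and $\exists x\alpha$ is stable. However, $\neg\alpha$ is not preserved when we add a successor that is \emph{two} steps away from an old one. The induction proving Proposition~\ref{boxed} shows that formulas with all atoms under diamonds are preserved.
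\end{remark}

\section{Comparisons}
We now return to the seven accounts of knowledge-wh.

\subsection{Differences}
\begin{proposition}\label{seven}
Let $\K$ and $\B$ be two of the serial modalities $\Box_i$. The logic of MS-knowledge is decidable, even with identity. The logic of each of the other six accounts is undecidable, even without identity.
\end{proposition}

The first claim is known for the identity-free language over arbitrary frames \cite{PRW}. Yang \cite{Yang} shows that FS costs us monotonicity and positive introspection over $S4.2$. On serial models, it also costs us decidability.

Still, MS-knowledge is far from being the only decidable notion. By Proposition~\ref{boxed}, we may freely combine it with, for example, the following:
\begin{center}
\begin{tabular}{ll}
$\exists x(\Box_i\phi\wedge\Box_j\phi)$ & $i$ and $j$ share an answer\\
$\exists x(\Box_i\phi\wedge\Box_j\neg\phi)$ & $i$ accepts an answer which $j$ rejects\\
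$\exists x\Box_i(\phi\wedge\Diamond_j\neg\phi)$ & $i$ has an answer which she takes $j$ to lack\\
$\exists x(\Diamond_i\Box_j\phi\wedge\Diamond_i\Box_j\neg\phi)$ & for all $i$ can tell, $j$ may accept or reject a certain answer
\end{tabular}
\end{center}
On the other hand, we cannot add $\Box\exists x$ when identity is present. Take a root with two successors, and one element that is false at both. Adding two elements, each true at a different one of them, leaves $\Sigma_1$ unchanged and makes $\Box\exists x\,p_1x$ true. So this bundle is unstable.

\subsection{Commonalities}
With introspection, the difference disappears. Let there be one modality. Following \cite{Yang}, an \emph{$S4.2$-model} is reflexive and transitive, and for each $w$ has a world seen by all successors of $w$. A \emph{cluster} is a model whose relation is universal.

\begin{proposition}\label{s42}
Let $\bb$ be a flat bundle which is true at some world of a cluster and false at some world of a cluster. Then $\LL_\approx(\bb)$ is undecidable over constant-domain $S4.2$-models.
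\end{proposition}

With belief defined as $\neg\K\neg\K$, as in \cite{Yang}, this applies to all seven accounts. It extends Wang's undecidability theorem for $\exists x\Box$ over $S5$ \cite{Wang} to other bundles, at the price of using identity.

\section{Conclusion}
Over serial constant-domain models with identity, stability determines which flat bundles are decidable, and which one-variable bundles can be added to mention-some logic without losing decidability.

Our theorem leaves several cases unclassified. It does not cover unstable non-flat bundles in the absence of $\ms_i$. Without identity, it is a complete classification only for simple bundles. It says nothing about operators that bind several variables, as in knowing who bought what. Finally, it would be good to find the right criterion for reflexive models, where changing the present world also changes one of its successors.

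\appendix
\section{Appendix}
We prove Theorem~\ref{main} in the order (iii), (i), (ii), and then the remaining propositions.

\subsection{Types}
A \emph{tree model of height $d$} is based on a tree with edges labelled by indices. All leaves have depth $d$, and every other world has an $i$-child for each $i$. The leaves carry loops, only to ensure seriality. Every pointed model unravels into a tree model of height $d$ that agrees with it on formulas of modal depth at most $d$.

In a tree model, $\tau(u,a)$ and $\Sigma(u)$ are taken with subscript $d-\mathrm{depth}(u)$, the \emph{height} of $u$. The model is \emph{full} if, at every $u$, each member of $\Sigma(u)$ is the type of some element.

\begin{lemma}\label{types}
\begin{itemize}
\item[(a)] For $t\in T_h$ and $S\subseteq T_h$, one can compute identity-free one-variable formulas $\chi_t(x)$ and $\zeta_S$, of modal depth at most $h$, which express $\tau_h(w,x)=t$ and $\Sigma_h(w)=S$.
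\item[(b)] $\tau_h(w,a)$ determines the truth at $w,a$ of each quantifier-free formula of modal depth at most $h$. So the truth of a flat bundle $\bb$ is determined by the set of realized $d(\bb)$-types.
\item[(c)] Two full tree models of height $d(\bb)$ with the same profile at the root agree on $\bb$ there.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By recursion, $\chi_{(e,X)}$ describes the value $e$, and asserts or denies $\Diamond_i(\zeta_S\wedge\chi_t)$ according to whether $(i,S,t)\in X$. Each $\zeta_S$ is a Boolean combination of the sentences $\exists x\chi_t$.

(b) Evaluate formulas directly on types. Atoms are read from $e$, and $(e,X)$ satisfies $\Diamond_i\gamma$ iff $t$ satisfies $\gamma$ for some $(i,S,t)\in X$. By induction, this agrees with truth in models.

(c) In full tree models, $(\Sigma(u),\tau(u,a))$ determines the truth at $u,a$ of each one-variable formula in the slots whose modal depth is at most the height of $u$. This follows by induction. For $\Diamond_i$, the type lists these pairs for the $i$-children. For $\exists x$, the profile lists the realized types.
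\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
The bundle $\bb$ is unstable iff $\zeta_S\wedge\bb$ and $\zeta_S\wedge\neg\bb$ are both satisfiable for some $S\subseteq T_{d(\bb)}$. This is decidable by Fact~\ref{onevar}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{boxed}]
The negation normal form $\beta$ of $\neg\alpha$ is built from formulas $\Diamond_i\gamma$ by $\wedge$, $\vee$ and boxes. By induction, steps preserve such formulas. A diamond is preserved because $X$ only grows. A box is preserved because the added trace comes from an old one by a step. So $\forall x\beta$ holds at $w$ iff all types in $\Sigma_h(w)$ satisfy $\beta$, for any $h$ at least the depth of $\beta$.
\end{proof}

\subsection{Stable bundles}
Let $\BB$ be a finite set of stable bundles. By Proposition~\ref{boxed}, we may assume that it contains each $\ms_i$. We then rewrite $\Box_i\phi$ as $\ms_i^y(\phi)$ with $y$ fresh. Fix a satisfiable formula $\phi_0$, of length $n$ after this rewriting, and the domain $D$ of one of its models.

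Until the final step, all models are pointed, have domain $D$, and interpret the predicates of $\phi_0$. Formulas may contain elements of $D$ as parameters. The \emph{rank} of an atom is $0$. Boolean connectives take the maximum rank of their arguments, and $\bb^y$ adds $d(\bb)$ to this maximum.

\begin{definition}
An \emph{observation} is a pair $o=(\bar\phi,h)$, where $\bar\phi$ is a tuple of formulas with no free variable except one designated variable. Its rank is $h$ plus the maximum rank in $\bar\phi$. We write $\tau^o(N,b)$ and $\Sigma^o(N)$ for the $h$-type of $b$ and the $h$-profile at the root of $N$, with the slots interpreted by $\bar\phi$. If $h>0$, let $o^-=(\bar\phi,h-1)$. A \emph{pin} is a pair $(o,a)$ with $a\in D$.
\end{definition}

\begin{definition}
Let $\Pi$ be a set of pins. A \emph{$\Pi$-derivation} is a well-ordered sequence of models $(N_\xi)_{\xi\le\gamma}$ such that, for every $(o,a)\in\Pi$:
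\begin{itemize}
\item[(D1)] $\Sigma^o(N_\xi)$ and $\tau^o(N_\xi,a)$ do not depend on $\xi$;
\item[(D2)] for all $\xi>0$ and $b\in D$, there is $\xi'<\xi$ with $\tau^o(N_{\xi'},b)\leadsto\tau^o(N_\xi,b)$.
\end{itemize}
In this case we write $N_0\Rightarrow_\Pi N_\gamma$.
\end{definition}

The relation $\Rightarrow_\Pi$ is reflexive, and it is transitive by concatenation. A $\Pi$-derivation is also a derivation for each subset of $\Pi$.

Next, we describe the symmetric models. Let $\XX$ be a set of pairs $(i,N)$ in which every index occurs. Given an interpretation of the predicates, let $[\XX]$ have a new root carrying this interpretation, whose $i$-successors are the roots of disjoint copies of the $N$ with $(i,N)\in\XX$. For a permutation $\pi$ of $D$, let $\pi N$ be the image of $N$ under $\pi$.

\begin{definition}
A \emph{diagram} is a finite tree with edges labelled by indices, in which each inner node has an $i$-child for each $i$. Each node $s$ carries a finite partition $\PP_s$ of $D$, and an interpretation of the predicates by relations on elements that form singleton blocks.

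Let $G_s$ be the group of permutations that map each block of $\PP_s$ onto itself. The model $N_s$ has the interpretation of $s$ at its root. If $s$ is a leaf, $N_s$ has one world, with loops. Otherwise
$$N_s=[\{(i,\pi N_{s'})\mid s'\text{ is an $i$-child of }s,\ \pi\in G_s\}].$$
\end{definition}

\begin{lemma}[Symmetrization lemma]\label{sym}
For every model $M$ and finite nonempty set $\Pi$ of pins, there is a diagram with root $s$ such that $M\Rightarrow_\Pi N_s$.
\end{lemma}

\begin{proof}
We use induction on the maximum rank of an observation in $\Pi$.

Let $\Omega$ contain the observations in $\Pi$. For each pin $((\bar\phi,h),a)\in\Pi$ and each outermost bundled subformula $\bb^y(\bar\psi)$ of a sentence $\phi_j(a)$, put $(\bar\psi,d(\bb))$ into $\Omega$ as well. This does not increase the maximum rank. Let $\Omega^+$ consist of the members of $\Omega$ with $h>0$.

For $o\in\Omega$, let $A_o$ contain the $a$ with $(o,a)\in\Pi$, and one element of each $o$-type realized at the root of $M$. Let $A$ consist of the members of all the $A_o$ and the parameters in $\Omega$. Every new root below carries the interpretation at the root of $M$, restricted to $A$.

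\medskip\noindent\emph{Claim 1.} Let $N$ have this root interpretation. Suppose that, for all $o\in\Omega^+$ and $b\in D$, the type $\tau^o(N,b)$ is reachable from $\tau^o(M,b)$ by steps, and has the same set of traces if $b\in A_o$. Then $\Sigma^o(N)=\Sigma^o(M)$ and $\tau^o(N,a)=\tau^o(M,a)$ for all $(o,a)\in\Pi$.

\smallskip
For $o\in\Omega^+$, reachability gives $\Sigma^o(N)\subseteq\Sigma^o(M)$. For the converse inclusion, each type realized in $M$ is the type of some $b\in A_o$, and so is one step from $\tau^o(N,b)$. For $h=0$, the profile is always $T_0$. Thus all profiles from $\Omega$ are preserved.

By stability, the outermost bundled subformulas of each $\phi_j(a)$ keep their truth values. The atoms outside them have parameters in $A$, and keep theirs too. So the value of a pinned element is preserved. Its traces are preserved by assumption. This proves Claim 1.

\medskip
If $\Omega^+=\emptyset$, take a single node $s$ whose blocks are the singletons from $A$ and the remainder of $D$, if nonempty. Then $M,N_s$ is a derivation, by Claim 1 and because any $0$-type steps to any other. This covers the base case.

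Otherwise, let $\Pi^-=\{(o^-,a)\mid o\in\Omega^+,\ a\in A_o\}$. Call $(i,N)$ a \emph{candidate} if $(M,v)\Rightarrow_{\Pi^-}N$ for some $i$-successor $v$ of the root of $M$. For $o\in\Omega^+$ and $b\in D$, the \emph{$(o,b)$-trace} of a pair $(i,N)$ is
$$\bigl(i,\ \Sigma^{o^-}(N),\ \tau^{o^-}(N,b)\bigr).$$
The second component of $\tau^o([\XX],b)$ is the set of $(o,b)$-traces of members of $\XX$. Let $X(o,b)$ be the finite set of $(o,b)$-traces of all candidates.

\medskip\noindent\emph{Claim 2.} If the $(o,b)$-traces of members of $\YY$ form exactly $X(o,b)$, for all $o\in\Omega^+$ and $b\in D$, then $M\Rightarrow_\Pi[\YY]$.

\smallskip
For each $o$, $b$ and member of $X(o,b)$, choose a derivation that ends in a candidate with this trace. Tag its terms with the index of that candidate. All its terms are then candidates. Concatenate the chosen derivations into a well-ordered list, of length $\gamma$ say. Let $\XX_0$ be the set of pairs $(i,(M,v))$ with $v$ an $i$-successor of the root. For $\xi\le\gamma$, let $\XX_\xi$ consist of $\XX_0$ and the terms before position $\xi$. Consider the sequence
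$$M,\ [\XX_0],\ [\XX_1],\ \dots,\ [\XX_\gamma],\ [\YY].$$
Fix $o\in\Omega^+$ and $b\in D$. We check (D2).
\begin{itemize}
\item The first two models give $b$ the same traces, and so do the last two.
\item The term at position $\xi$ either lies in $\XX_0$, or has an earlier term in its own derivation from which the $o^-$-type of $b$ comes by a step. These two terms have the same index. They have the same $o^-$-profile by (D1), as $A_o\ne\emptyset$. Hence $\tau^o([\XX_\xi],b)\leadsto\tau^o([\XX_{\xi+1}],b)$.
\item At a limit $\xi$, the set of traces is a finite union of the earlier, increasing sets. So it equals one of them.
\end{itemize}
For $h=0$, (D2) is trivial. By transfinite induction, each type of $b$ in the sequence is reachable from $\tau^o(M,b)$ in finitely many steps. If $b\in A_o$, no new trace ever appears, by (D1) for $\Pi^-$. So Claim 1 gives (D1) for $\Pi$. This proves Claim 2.

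\medskip
Now we define the root $s$. Members of $A$ form singleton blocks. Two other elements $b,b'$ share a block iff $X(o,b)=X(o,b')$ for all $o\in\Omega^+$.

Choose one element $b$ from each block. For each such $b$, each $o\in\Omega^+$ and each member of $X(o,b)$, choose a candidate $(i,N)$ with this $(o,b)$-trace. The pins $\Pi^-\cup\{(o^-,b)\}$ have smaller maximum rank than $\Pi$. Apply the induction hypothesis to them and to $N$, and make the root $s'$ of the resulting diagram an $i$-child of $s$. Then $(i,N_{s'})$ is a candidate with the same $(o,b)$-trace as $(i,N)$. Every index occurs, since $M$ is serial.

Each $\pi\in G_s$ fixes the parameters in $\Omega$. So, for every $b'\in D$, the $(o,\pi b')$-trace of $(i,\pi N_{s'})$ is the $(o,b')$-trace of $(i,N_{s'})$. It therefore lies in $X(o,b')=X(o,\pi b')$. Conversely, every required trace occurs for every element, since it occurs for the chosen element of its block and $G_s$ is transitive on each block. By Claim 2, $M\Rightarrow_\Pi N_s$.
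\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Replace the free variables of $\phi_0$ by values that satisfy it. Apply Lemma~\ref{sym} to the single pin $(((\phi_0),0),a)$, with $a$ arbitrary. By (D1), the model of the resulting diagram satisfies $\phi_0$.

We first bound the diagram. All observations in the construction consist of instances of subformulas of $\phi_0$. Their tuple lengths and numbers $h$ are bounded in terms of $\BB$. So there is a constant $C$, depending only on $\BB$ and $I$, such that the depth of the diagram is at most $Cn$, and the number of pins grows by a factor of at most $Cn$ per level. At every node, $|\Omega|$ and $|A|$ are therefore $2^{O(n\log n)}$. There are at most $|A|+C^{|\Omega|}$ blocks, and at most $C|\Omega|$ children per block. The total number of nodes and blocks is thus $2^{2^{O(n\log n)}}$.

Consider all blocks, and all intersections of a block at a node with a block at one of its children. Form $D'$ by choosing $n$ elements from each of these sets, or all its elements if there are fewer. Then $|D'|\le2^{2^{O(n\log n)}}$, and $D'$ contains the values of the free variables of $\phi_0$. Restrict the partitions to $D'$, and let $N'_s$ be the finite models given by the restricted diagram.

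We show that $N_s\vDash\psi(\bar a)$ iff $N'_s\vDash\psi(\bar a)$, for all nodes $s$, all subformulas $\psi$ of the unfolding of $\phi_0$, and all $\bar a$ from $D'$. Write $\bar a\sim_s\bar b$ if the tuples satisfy the same equalities and have corresponding entries in the same blocks of $\PP_s$. Such tuples are conjugate under $G_s$, so they satisfy the same formulas in $N_s$. We use induction on $\psi$. Atoms and Boolean connectives are immediate.

For $\exists y\psi$, the tuple $\bar a$ has at most $n-1$ entries. So a witness outside $D'$ can be exchanged for an element of $D'$ in the same block and outside $\bar a$.

At a leaf, $\Diamond_i\psi$ is equivalent to $\psi$. At an inner node,
\begin{equation}\label{dia}
N_s\vDash\Diamond_i\psi(\bar a)\iff N_{s'}\vDash\psi(\bar b)\text{ for some $i$-child $s'$ and some }\bar b\sim_s\bar a,
\end{equation}
and likewise for $N'_s$. For each such $\bar b$ there is $\bar b'$ in $D'$ with $\bar b'\sim_s\bar b$ and $\bar b'\sim_{s'}\bar b$. This completes the induction.

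Hence $\phi_0$ has a finite model. To decide satisfiability, guess a diagram and a domain within the above bounds. Using (\ref{dia}), compute the truth value of each subformula of the unfolding, at each node, under each of the at most $|D'|^n$ assignments. This takes doubly exponential time.
\end{proof}

\subsection{Unstable bundles}
Fix a bundle $\bb$ and let $d=d(\bb)$. All tree models now have height $d$. A \emph{cover} $f:N\to M$ is a map of trees that sends root to root, and maps the $i$-children of each $u$ onto the $i$-children of $f(u)$. An element $a$ of $M$ \emph{pulls back} to $N$ by $a(u)=a(f(u))$. Pulling back the whole domain preserves types, profiles and the truth of $\bb$. So does duplicating elements.

\begin{definition}
A \emph{probe} consists of a finite tree model $M$, an element $a$, sets of worlds $Y_0,\dots,Y_l$ and values $e_0,\dots,e_l$. Here $l\le d$, and $Y_0$ contains just the root. For each $m<l$, we require a trace $\vartheta_m$, with index $i_m$ and profile $S_m$, such that:
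\begin{itemize}
\item[(P1)] each world in $Y_{m+1}$ is a child of a world in $Y_m$, and has trace $\vartheta_m$ for $a$;
\item[(P2)] each world in $Y_m$ has a child in $Y_{m+1}$, and also a child outside $Y_{m+1}$ with trace $\vartheta_m$ for $a$.
\end{itemize}
\end{definition}

The type of $a$ is the same throughout $Y_m$. Let $X_m$ be its set of traces, and put
$$t_l=(e_l,X_l),\qquad t_m=\bigl(e_m,\ X_m\cup\{(i_m,S_m,t_{m+1})\}\bigr)\quad(m<l).$$
By downward induction, the type of $a$ on $Y_m$ steps to $t_m$.

\begin{definition}
A \emph{variation} of the probe is a tree model $N$ with a cover $f:N\to M$. Its domain consists of the pulled-back \emph{old} elements and some \emph{new} elements. Each new $b$ comes with a set $Z_b\subseteq f^{-1}(Y_l)$. A world is \emph{changed for $b$} if it is a member of $Z_b$ or an ancestor of one. We require $b(u)=e_m$ if $u$ is changed and has depth $m$, and $b(u)=a(f(u))$ otherwise.

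The variation is \emph{total} if the sets $Z_b$ cover $f^{-1}(Y_l)$. The probe is \emph{critical} if every finite total variation disagrees with $M$ on $\bb$ at the root.
\end{definition}

\begin{lemma}\label{variation}
In any variation, the profile at $u$ and the types of old elements at $u$ are the same as at $f(u)$. A new element $b$ has type $t_m$ at a changed world of depth $m$, and has the type of $a$ at all other worlds.
\end{lemma}

\begin{proof}
We use induction on the height of $u$. The claim for old elements follows from the claim at the children. If $u$ is not changed for $b$, then $b$ agrees with $a$ on the subtree at $u$. If $u$ is changed and has depth $l$, then no child is changed, so the type of $b$ is $t_l$.

Suppose $u$ is changed and has depth $m<l$. Then $f(u)\in Y_m$ by (P1). Some child is changed, and all changed children have trace $(i_m,S_m,t_{m+1})$ for $b$. The other children have traces in $X_m$. By (P1) and (P2), each member of $X_m$ is the trace of a child of $f(u)$ outside $Y_{m+1}$, and hence of an unchanged child of $u$. So $b$ has type $t_m$.

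Every new type is one step from the type of $a$. Hence the profile is preserved.
\end{proof}

\begin{lemma}[Probe lemma]\label{probe}
Every unstable bundle has a critical probe.
\end{lemma}

\begin{proof}
Suppose that $\bb$ has no critical probe. We show that each finite tree model $M$ can be turned into a full one, without changing the root profile or the truth value of $\bb$.

One \emph{round} goes as follows. Let $M_0$ have as worlds the pairs $(u,\epsilon)$, where $u$ is a world of $M$ and $\epsilon\in\{0,1\}^{\mathrm{depth}(u)}$. The $i$-children of $(u,\epsilon)$ are $(v,\epsilon0)$ and $(v,\epsilon1)$, for the $i$-children $v$ of $u$. Pull back the elements. Every child in $M_0$ now has a twin.

A \emph{task} consists of an element $a$ of $M_0$, a path $y_0,\dots,y_l$ from its root, and values $e_0,\dots,e_l$. We treat the finitely many tasks in turn. At each stage we have a finite tree model $M_j$, containing the elements of $M_0$, and a cover $f_j:M_j\to M_0$ that preserves profiles and the types of these elements. For the next task, the sets $Y_m=f_j^{-1}(y_m)$ give a probe on $M_j$, where (P2) holds because $y_{m+1}$ has a twin. This probe is not critical. So it has a finite total variation $M_{j+1}$ with the same truth value of $\bb$. By Lemma~\ref{variation}, the composite cover $f_{j+1}$ is again as required.

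Every world of $M_{j+1}$ over $y_m$ is, or is an ancestor of, a world over $y_l$. By totality, it is changed for some new element, so it realizes $t_m$. By Lemma~\ref{variation}, this remains true at all later stages.

Moreover, if $\tau(y,a)\leadsto t$ in $M_0$, then $t=t_m$ for some task for $a$ with $y_m=y$. This follows by induction on the height of $y$. Let $e_m$ be the value in $t$. If the step adds no trace, end the path at $y$. Otherwise, continue it through a child with the trace from which the added one comes.

Thus a round preserves profiles and $\bb$, and afterwards each world realizes all types one step from those realized at its image in $M$. The step relation is reflexive, so after $\max_{h\le d}|T_h|$ rounds the model is full.

If $\bb$ were unstable, then by Lemma~\ref{types}(a) and Fact~\ref{onevar} there would be two finite tree models with the same root profile that disagree on $\bb$. Making both full contradicts Lemma~\ref{types}(c).
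\end{proof}

If $\bb$ is flat, Lemmas \ref{variation} and \ref{types}(b) show that all variations with some $Z_b\ne\emptyset$ agree on $\bb$. In that case, a probe is critical iff $\bb$ changes its truth value in the \emph{basic} variation, where $f$ is the identity and there is one new element, with $Z_b=Y_l$.

\medskip
Next, we describe a critical probe in the language. Let $a_1,\dots,a_r$ be its domain. Replacing $\bb$ by $\neg\bb$ if necessary, assume that $\bb$ is true at the root of $M$.

Take variables $c_1,\dots,c_r$ and a nullary predicate $q_u$ for each world $u$ of $M$. Let $q_Y=\bigvee_{u\in Y}q_u$, and write $x\notin\bar c$ for $\bigwedge_jx\not\approx c_j$. Let $\kappa$ be a quantifier-free formula saying that:
\begin{itemize}
\item the $c_j$ are distinct, and the letter of the root holds;
\item each world within $d$ steps satisfies exactly one $q_u$;
\item if such a world satisfies $q_u$ and $u$ is not a leaf, the letters at its $i$-successors are exactly those of the $i$-children of $u$.
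\end{itemize}
Put $[Y]\psi=\Box_{i_0}\cdots\Box_{i_{l-1}}(q_{Y_l}\to\psi)$, with dual $\langle Y\rangle$. Note that $\kappa$ implies $\langle Y\rangle\top$. Given a formula $\phi$, let
$$\delta_l=q_{Y_l}\wedge\neg\phi,\qquad\delta_m=q_{Y_m}\wedge\Diamond_{i_m}\delta_{m+1}\quad(m<l).$$
Let $\bar\eta_\phi$ be a tuple of Boolean combinations of the $q_u$, the $x\approx c_j$ and the $\delta_m$, which gives $x$ the following value at a $q_u$-world:
$$a_j(u)\ \text{ if }x\approx c_j;\qquad e_m\ \text{ if }x\notin\bar c\text{ and }\delta_m;\qquad a(u)\ \text{ otherwise.}$$

\begin{lemma}\label{gadget}
Wherever $\kappa$ holds:
\begin{itemize}
\item[(a)] $[Y]\forall x(x\notin\bar c\to\phi)$ implies $\bb^x(\bar\eta_\phi)$;
\item[(b)] $\bb^x(\bar\eta_\phi)$ implies $\langle Y\rangle\forall x(x\notin\bar c\to\phi)$;
\item[(c)] if $\bb$ is flat, the converse of (a) holds.
\end{itemize}
\end{lemma}

\begin{proof}
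Interpret the slots by $\bar\eta_\phi$, and then unravel to depth $d$. The letters $q_u$ define a cover of $M$, and the result is a variation. Its old elements are the values of $\bar c$. For a new element $b$, the set $Z_b$ consists of the worlds over $Y_l$ at whose originals $\phi(b)$ fails.

(a) All $Z_b$ are empty, so the new elements duplicate $a$, and $\bb$ is true.

(b) Otherwise, the variation is total and satisfies $\bb$. It may be infinite. Take new unary predicates $C_1,\dots,C_r,Z$. Obtain $\bar\eta'$ from $\bar\eta_\phi$ by writing $C_jx$ for $x\approx c_j$ and $Zx$ for $\neg\phi$. Consider the identity-free one-variable sentence saying that:
\begin{itemize}
\item $\bb$ holds, as do the conditions of $\kappa$ on the letters;
\item the $C_j$ are nonempty and disjoint, and their extensions are constant within $d$ steps;
\item within $d$ steps, the slots agree with $\bar\eta'$;
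\item $[Y]\exists x(Zx\wedge\bigwedge_j\neg C_jx)$.
\end{itemize}
Our model expands to a model of this sentence. By Fact~\ref{onevar}, the sentence has a finite model. Unravel it, and keep only one element of each $C_j$, the others being duplicates. We obtain a finite total variation satisfying $\bb$, contrary to criticality.

(c) If some $Z_b$ is nonempty, the variation agrees on $\bb$ with the basic one, where $\bb$ is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Take a critical probe by Lemma~\ref{probe}. We reduce the $\Pi^0_1$-complete problems of Fact~\ref{hardproblems}.

\medskip\noindent\emph{Case 1: $\ms_i$ is available.} Write $\Box$ for $\Box_i$. Given a tile set, take a unary predicate for each tile. Let $\theta(x,y,z)$ say that $y,z\notin\bar c$, that $x$ has exactly one tile, that $y$ and $z$ have tiles which match it on the right and above respectively, and that
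$$\Diamond(Py\wedge P'z)\ \wedge\ \Box(Px\to\Box Qz)\ \wedge\ \Box\bigl(P'x\to\neg\exists x'\Box(Qx'\wedge x'\not\approx y)\bigr).$$
Put $\phi=\Box^{d-l+1}\exists y\Box\exists z\Box\theta$. We claim that
$$\kappa\wedge x_0\notin\bar c\wedge\bb^x(\bar\eta_\phi)$$
is satisfiable iff the tiles can tile $\mathbb N^2$.

Suppose it is satisfied, and let $E$ be the nonempty set of elements other than the values of $\bar c$. By Lemma~\ref{gadget}(b), there is a world where $\phi$ holds of all of $E$. Follow one path of $d-l+3$ steps along $R_i$ from there, to a world $w$. We obtain functions $g_1,g_2:E\to E$ such that $\theta(b,g_1b,g_2b)$ holds at $w$ for all $b\in E$.

Given $b$, take a successor $v$ of $w$ with $P(g_1b)$ and $P'(g_2b)$. The instance of $\theta$ for $g_1b$ gives $\Box Q(g_2g_1b)$ at $v$. The instance for $g_2b$ says that no element other than $g_1g_2b$ satisfies $\Box Q$ at $v$. So $g_1$ and $g_2$ commute. Giving $(m,m')$ the tile of $g_1^mg_2^{m'}x_0$ at $w$ is therefore a tiling.

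Conversely, given a tiling, take the domain $\mathbb N^2\cup\{a_1,\dots,a_r\}$, with $c_j$ denoting $a_j$. Start with the tree of $M$, with $q_u$ true only at $u$. Replace the loops on the leaves by edges to the first world of a chain $w_1,w_2,w_3$. Let $w_3$ see a world $v_b$ for each $b\in\mathbb N^2$, and let $v_b$ see only itself. All new edges carry all indices. Interpret the tile predicates at $w_3$ by the tiling. At $v_b$, put
$$P=\{b+(1,0)\},\qquad P'=\{b+(0,1)\},\qquad Q=\{b+(1,1)\}.$$
With the right and upper neighbours as witnesses, $\phi$ holds of all of $\mathbb N^2$ throughout $Y_l$. Now apply Lemma~\ref{gadget}(a).

\medskip\noindent\emph{Case 2: $\bb$ is flat.} By Lemma~\ref{gadget}(a) and (c), wherever $\kappa$ holds, $\forall x[Y]\phi$ is equivalent to
\begin{equation}\label{all}
\bb^x(\bar\eta_\phi)\wedge\bigwedge\nolimits_j[Y]\phi[c_j/x].
\end{equation}
We can now adapt the reduction for $\forall x\Box$ in \cite{PRW}. Let $Q_1x_1\cdots Q_nx_n\mu$ be an identity-free prenex sentence with one binary predicate $F$. Take $n+2$ disjoint copies of the letters $q_u$, with corresponding formulas $\kappa_j$ and operators $[j]$, $\langle j\rangle$. Let $O_j$ be $\forall x_j[j+2]$ or $\exists x_j\langle j+2\rangle$, according to $Q_j$. Form the conjunction of
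\begin{gather*}
[1]\cdots[j-1]\kappa_j\qquad(1\le j\le n+2),\\
\forall y[1]\forall z[2]\bigl(\langle3\rangle\cdots\langle n+2\rangle Fyz\to[3]\cdots[n+2]Fyz\bigr),\\
[1][2]\,O_1\cdots O_n\mu.
\end{gather*}
By the first line, we may eliminate the quantifiers from the outside in, using (\ref{all}) and its dual. This gives an equivalent formula of $\LL_\approx(\bb)$.

Suppose the conjunction is satisfied. Choose a world $w$ reached through $\langle1\rangle\langle2\rangle$. By the first line, each partial path from $w$ through $\langle3\rangle\cdots\langle n+2\rangle$ can be completed. By the second, $F$ has the same extension at the ends of all these paths. By the third and induction on the prefix, this extension satisfies the prenex sentence.

Conversely, if the sentence has a model, it has an infinite one. Put this model at every world of the infinite tree in which each node has infinitely many $i$-children for each $i$. For each $j$ and each node of depth $(j-1)l$, interpret the $j$th copy of the letters on the subtree of height $d$ at that node by a cover of $M$. For fixed $j$, these subtrees are disjoint. With distinct values for $\bar c$, all three lines hold at the root.

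\medskip\noindent\emph{Case 3: $\bb$ is simple.} First, Case 2 needs no identity when the critical probe has just one element. Indeed, given the second conjunct of (\ref{all}), no $\delta_m$ holds of $c_1$ within $d$ steps. So $c_1$ receives the values of $a$ even if we omit the test $x\approx c_1$ from $\bar\eta_\phi$.

It remains to find such a probe for an unstable $\exists x\alpha$. In the basic variation of any critical probe, $\alpha$ must be false of all old elements and true of the new one. Delete all old elements except $a$. By induction on height, worlds at which $a$ had equal types still give it equal types, and have equal profiles. So we still have a probe. As $\alpha$ is quantifier-free, the basic variation still changes the truth value, and the probe is critical.
\end{proof}

\subsection{The remaining propositions}
\begin{proof}[Proof of Proposition~\ref{lower}]
We reduce the bounded tiling problem of Fact~\ref{hardproblems}. Take unary predicates $U,A_0,\dots,A_m$, unary tile predicates, and a binary predicate $F$. The \emph{address} of an element is its pattern on $A_0,\dots,A_m$. Let $\theta_1$ say that distinct elements of $U$ have distinct addresses.

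If $U$ has exactly one element of each address, the bits $Fuz$ with $u\in U$ make each $z$ code a point of the square. Here $A_0$ selects the coordinate. Let $\theta_2$ say that the origin is coded and has the given tile, that the right and upper neighbours of coded points are coded, that each element has exactly one tile, that elements coding the same point have the same tile, and that neighbours match.

Addresses can be compared by a quantifier-free formula of polynomial size. So equality and succession of coded numbers need only a fixed number of quantifiers. We may therefore take $\theta_1,\theta_2$ to be prenex sentences of polynomial size with exactly $g$ quantifiers, where $g$ is an absolute constant. We put their matrices in negation normal form, with each positive $Fuz$ conjoined with $Uu$. Obtain $\theta_j^*$ by replacing $\exists y$ with $\exists y\Box$, $\forall y$ with $\forall y\Diamond$, and each literal $\lambda$ with $\Box\lambda$.

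Let $\BB$ consist of $\exists x\Box p_1x$ and
\begin{align*}
\mathsf{two}&=\exists x\Box(p_1x\wedge p_2x)\wedge\exists x\Box(\neg p_1x\wedge p_2x),\\
\mathsf{bit}&=\forall x(\Box^g\Diamond p_1x\vee\Box^g\Diamond\neg p_1x).
\end{align*}
These are stable by Proposition~\ref{boxed}. With $P$ ranging over the unary predicates, put
\begin{align*}
\Psi&=\Box^{g+1}\Bigl(Uu\wedge\bigwedge\nolimits_j(A_ju\leftrightarrow x_j\approx c)\Bigr)\wedge\mathsf{bit}^z(Fuz)\wedge\bigwedge\nolimits_P\mathsf{bit}^z(Pz)\wedge\theta_1^*\wedge\theta_2^*,\\
\Phi&=\mathsf{two}^{x_0}\bigl(x_0\approx c,\ \cdots\ \mathsf{two}^{x_m}(x_m\approx c,\ \exists u\Box\Psi)\cdots\bigr).
\end{align*}
Then $\Phi$ has polynomial length, and a tiling gives a model of $\Phi$ with one reflexive world.

Conversely, let $\Phi$ hold, and take a world $w$ that is $m+2$ steps away. For each $\epsilon\in\{0,1\}^{m+1}$, the formula $\Psi$ holds at $w$ for some $u_\epsilon$ and some $\bar x$ such that $x_j=c$ iff $\epsilon_j=1$. Define a first-order structure by making a predicate atom $\lambda$ true iff $\Box^g\Diamond\lambda$ holds at $w$.

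Let $v$ be $g$ steps from $w$. If $\Box\neg\lambda$ holds at $v$, then $\lambda$ is false in the structure. If $\Box\lambda$ holds at $v$, and $\lambda$ is unary or has the form $Fu_\epsilon z$, then $\lambda$ is true, by $\mathsf{bit}$. Boxed identity literals are correct by seriality. So $u_\epsilon$ lies in $U$ and has address $\epsilon$. By induction on its prefix, $\theta_1$ is true. Hence $U$ consists exactly of the $u_\epsilon$, and the same induction shows that $\theta_2$ is true. This gives a tiling.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{seven}]
MS-knowledge is stable. The other six bundles are flat. By the first paragraph of Case 3, it suffices to give each a critical probe with one element $a$. Use the tree of height $1$ with two $i$-children for each $i$.

For MS-true belief, let $a$ have value $0$ at the root and $1$ elsewhere, and take $l=0$ and $e_0=1$. In the other five cases, let $a$ have value $1$ everywhere. For the three accounts containing FS, take $l=0$ and $e_0=0$. For the weakly and strongly exhaustive accounts, take $l=1$, $e_0=1$ and $e_1=0$, and let $Y_1$ contain one $\K$-child. In each case, the basic variation changes the truth value.
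\end{proof}

\begin{proof}[Proof of Proposition~\ref{s42}]
Take two pointed clusters that disagree on $\bb$. Since $\bb$ is flat, we can make their domains finite by keeping witnesses for the true simple components. Pull both domains back to the product of the two sets of worlds. Their union disagrees with one of them on $\bb$. Starting from that one, add elements one at a time. We find $a_1,\dots,a_r$, with $r\ge1$, and an element $a'$ whose addition changes the truth value.

Identify worlds at which all these elements have the same values. This gives a finite cluster $C$ with a distinguished world $w$. Negating $\bb$ if necessary, assume that adding $a'$ makes $\bb$ true at $w$.

Let $\kappa$ say that $c_1,\dots,c_r$ are distinct and that the letters $q_u$, for $u\in C$, partition the worlds into nonempty sets. Work in a cluster satisfying $\kappa$. Call $\phi$ \emph{rigid} if its truth does not depend on the world. For such $\phi$, let $\bar\eta$ give $x$ the values of $a_j$ if $x\approx c_j$. Otherwise, let it give $x$ the values of $a'$ if $\phi$ holds, and those of $a_1$ if not. Then
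$$\Box(q_w\to\bb^x(\bar\eta))\vee\bigvee\nolimits_j\phi[c_j/x]$$
is rigid and equivalent to $\exists x\phi$. Starting from the rigid formula $\Box Fyz$, we can thus translate every identity-free first-order sentence in $F$. The sentence is satisfiable iff its translation and $\kappa$ are jointly satisfiable in a cluster. For the forward direction, put an infinite model of the sentence at every world of $C$.

Finally, $\psi$ is satisfiable in a cluster iff $\Box\Diamond\psi$ is satisfiable in an $S4.2$-model. Indeed, clusters are $S4.2$-models, and a world seen by all successors of the root generates a cluster.
\end{proof}

\end{document}
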